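\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\vv}[1]{\overrightarrow{#1}}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Cyclically nonspreading mappings]
{Cyclic characterizations of gradient flows in metric spaces and of proximity mappings in geodesically complete Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
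We introduce a cyclic form of the inequality defining metrically nonspreading mappings. In any metric space, a semigroup with continuous orbits is a gradient flow, in the sense of the evolution variational inequality, if and only if its members are cyclically nonspreading. In a geodesically complete Hadamard space, a mapping is the proximity mapping of a proper lower semicontinuous convex function if and only if it is firmly nonexpansive and cyclically monotone. This extends Moreau's theorem, whose original form we show to fail on every nonflat Hadamard manifold. As an application, Minty's theorem for operators with values in the dual space of Ahmadi Kakavandi and Amini holds in exactly those Hadamard spaces which are convex subsets of Hilbert spaces.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A convex function on an Hadamard space is usually minimized by iterating its proximity mapping or by following its gradient flow~\cite{AGS, Bacak, Mayer}. Fixed point theory studies these objects through inequalities in which the function no longer appears. This paper concerns the converse problem: which inequalities force a mapping or a semigroup to come from a function?

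In Hilbert spaces, the problem is governed by the following classical theorems.

\begin{theorem}[\cite{Moreau, Rock}]\label{thm:Moreau-H}
A mapping of a real Hilbert space into itself is the proximity mapping of a proper lower semicontinuous convex function if and only if it is nonexpansive and cyclically monotone.
\end{theorem}

\begin{theorem}[\cite{Minty, Rock}]\label{thm:Minty-H}
In a real Hilbert space, $I+A$ is surjective for every maximal monotone operator $A$, and the maximal cyclically monotone operators are the subdifferentials of proper lower semicontinuous convex functions.
\end{theorem}

Kohsaka~\cite{Kohsaka} calls a self-mapping $T$ of a metric space $X$ metrically nonspreading if
\begin{equation}\label{eq:mn}
2d(Tx,Ty)^2\leq d(x,Ty)^2+d(y,Tx)^2
\end{equation}
for all $x,y\in X$, and firmly metrically nonspreading if this remains true when $d(x,Tx)^2+d(y,Ty)^2$ is added to the left hand side. The second condition is property $(P_2)$ of~\cite{ALN}; see also~\cite{KR}. When $X$ is an Hadamard space, we write
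\[
T_tx=(1-t)Tx\oplus tx\qquad (0\leq t\leq 1),
\]
and $T$ is called firmly nonexpansive~\cite{ALL, Bruck} if $d(Tx,Ty)\leq d(T_tx,T_ty)$ for all $x,y\in X$ and $t\in[0,1]$. Proximity mappings have all three properties~\cite{ALL, Kohsaka}.

By a cycle we mean a finite sequence $x_1,\dots,x_n$ in $X$ with the convention $x_{n+1}=x_1$. Regarding~\eqref{eq:mn} as a statement on cycles of length two, we call $T$
\begin{itemize}
\item \emph{cyclically nonspreading} if every cycle satisfies
\begin{equation}\label{eq:cn}
\sum_{i=1}^n d(Tx_i,Tx_{i+1})^2\leq \sum_{i=1}^n d(x_i,Tx_{i+1})^2;
\end{equation}
\item \emph{cyclically nonspreading along geodesics} if $X$ is an Hadamard space and, for all $t\in[0,1]$, every cycle satisfies
\[
\sum_{i=1}^n d(Tx_i,Tx_{i+1})^2\leq \sum_{i=1}^n d(T_tx_i,Tx_{i+1})^2.
\]
\end{itemize}
As in optimal transport, $T$ is called cyclically monotone if every cycle satisfies $\sum_i d(x_i,Tx_i)^2\leq\sum_i d(x_i,Tx_{i+1})^2$. In Hilbert spaces this is the usual notion.

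A continuous semigroup on a metric space $X$ is a family $\{S_t\}_{t\geq0}$ of self-mappings such that $S_0$ is the identity, $S_{s+t}=S_sS_t$, and each orbit $t\mapsto S_tx$ is continuous. Continuity in $x$ is not required. We call it the gradient flow of a proper lower semicontinuous function $f\colon X\to(-\infty,\infty]$ if
\begin{equation}\label{eq:EVI}
f(S_tx)+\frac{d(S_tx,y)^2-d(x,y)^2}{2t}\leq f(y)
\end{equation}
for all $x,y\in X$ and $t>0$. This is the integrated form of the evolution variational inequality; see~\cite{AGS, DS, MS}.

Our purpose is to establish the following results.
\begin{itemize}
\item In an arbitrary metric space, a continuous semigroup is a gradient flow if and only if all its members are cyclically nonspreading (Theorem~\ref{thm:flow}). If closed balls are compact, then the mappings with cyclically nonspreading roots of arbitrarily high order are exactly the time-one mappings of gradient flows on closed subsets, preceded by quasinonexpansive retractions (Theorem~\ref{thm:roots}).
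\item In a geodesically complete Hadamard space, a mapping is a proximity mapping if and only if it is cyclically nonspreading along geodesics, and if and only if it is firmly nonexpansive and cyclically monotone (Theorem~\ref{thm:Moreau}). Local compactness is not needed, but geodesic completeness cannot be omitted (Example~\ref{ex:book}).
\item Every nonflat Hadamard manifold carries a cyclically monotone, firmly metrically nonspreading mapping which is not firmly nonexpansive. Thus Theorem~\ref{thm:Moreau-H} as it stands fails on all such manifolds (Corollary~\ref{cor:manifold}).
\item For the monotone operators used in~\cite{KR, Kohsaka}, we characterize subdifferentials in every Hadamard space (Theorem~\ref{thm:Rock}). Each assertion of Theorem~\ref{thm:Minty-H} holds for these operators if and only if the space is isometric to a closed convex subset of a Hilbert space (Theorem~\ref{thm:Minty}).
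\end{itemize}

In Hilbert spaces, a cyclic form of firm nonexpansiveness was used in~\cite{BBBRW} to describe the resolvents of cyclically monotone operators. In $\CAT(0)$ spaces, Sipo\c{s}~\cite{Sipos} characterized the families of nonexpansive mappings which satisfy the resolvent identity. There the whole family is given and no function is constructed. The theory of~\eqref{eq:EVI} in~\cite{AGS, DS, MS} starts from a given function. Whether maximal monotonicity implies the range condition was left open in~\cite{KR}. For monotone vector fields~\cite{CKK}, which form a different class of operators, Chaipunya~\cite{Chaipunya} recently gave negative and partially positive answers.

\section{Preliminaries}\label{sec:pre}

All spaces are nonempty. We refer to~\cite{Bacak, BH} for Hadamard spaces, that is, complete $\CAT(0)$ spaces. In such a space $X$, the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$ is denoted by $(1-t)x\oplus ty$. For every unit speed geodesic $\gamma$ and $z\in X$,
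\begin{equation}\label{eq:CN}
r\mapsto d(\gamma(r),z)^2-r^2\quad\text{is convex}.
\end{equation}
We also have
\begin{equation}\label{eq:Busemann}
d\bigl((1-t)x\oplus ty,(1-t)x'\oplus ty'\bigr)\leq(1-t)d(x,x')+td(y,y').
\end{equation}
The quasilinearization of Berg and Nikolaev~\cite{BN},
\[
\ip{\vv{xy}}{\vv{zw}}=\tfrac12\bigl(d(x,w)^2+d(y,z)^2-d(x,z)^2-d(y,w)^2\bigr),
\]
satisfies
\begin{equation}\label{eq:CS}
\abs{\ip{\vv{xy}}{\vv{zw}}}\leq d(x,y)d(z,w).
\end{equation}

The space $X$ is \emph{geodesically complete} if for all $z,w\in X$ and $t\in(0,1)$ there is $x\in X$, not necessarily unique, with $w=(1-t)z\oplus tx$. Examples are Hilbert spaces, Hadamard manifolds, and complete Euclidean buildings. Hadamard manifolds are understood to be smooth and finite dimensional.

For $f\colon X\to(-\infty,\infty]$, put $\dom f=\{x:f(x)<\infty\}$. The function is proper if this set is nonempty. If $f$ is proper, lower semicontinuous, and convex, then $f+\frac12d(\cdot,x)^2$ has a unique minimizer $\Prox_fx$. A \emph{proximity mapping} is a mapping of the form $T=\Prox_f$ with such an $f$. It satisfies
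\begin{equation}\label{eq:prox}
f(Tx)+\tfrac12d(Tx,x)^2+\tfrac12d(Tx,y)^2\leq f(y)+\tfrac12d(y,x)^2\qquad(x,y\in X).
\end{equation}
On the closure of $\dom f$, the formula
\begin{equation}\label{eq:exp}
S_tx=\lim_{n}(\Prox_{(t/n)f})^nx
\end{equation}
defines a gradient flow of $f$; see~\cite[Theorem~4.0.4]{AGS} and~\cite{Bacak, Mayer}.

The next three lemmas are essentially known. We prove them in the forms that we need.

\begin{lemma}\label{lem:segment}
Let $f$ be a proper function on an Hadamard space and let $t\in(0,1]$. If $z$ minimizes $f+\frac12d(\cdot,x)^2$ and $w=(1-t)z\oplus tx$, then $z$ minimizes $tf+\frac12d(\cdot,w)^2$.
\end{lemma}

\begin{proof}
For $t<1$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
d(y,x)^2\leq\frac{d(y,w)^2}{t}+\frac{d(w,x)^2}{1-t}
\end{equation}
for any three points $x,y,w$. For the given $x$ and $w$, equality holds at $y=z$.
\end{proof}

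The following is Rockafellar's construction of a potential~\cite{Rock}.

\begin{lemma}\label{lem:potential}
Let $T$ be a self-mapping of a set $X$, and let $k\colon X\times T(X)\to\R$ satisfy $\sum_ik(x_i,Tx_{i+1})\geq0$ for every cycle. Then there is $f\colon X\to(-\infty,\infty]$ such that $\dom f=T(X)$ and $f(Tx)\leq f(y)+k(x,y)$ for all $x\in X$ and $y\in T(X)$.
\end{lemma}

\begin{proof}
Fix $a\in X$. For $z\in T(X)$, let $f(z)$ be the infimum of $\sum_{i=1}^nk(x_i,Tx_{i+1})$ over all chains $x_1,\dots,x_{n+1}$ with $n\geq1$, $Tx_1=z$, and $x_{n+1}=a$. Closing the chain shows that $f(z)\geq-k(a,z)$. Placing $x$ in front of a chain for $y$ gives the required inequality. Put $f=\infty$ outside $T(X)$.
\end{proof}

\begin{lemma}[cf.~\cite{AGS, MS}]\label{lem:unique}
Let $f$ be a proper function on a metric space $X$. Suppose that a continuous curve $u\colon[0,\infty)\to X$ satisfies
\begin{equation}\label{eq:curve}
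f(u(t))+\frac{d(u(t),y)^2-d(u(s),y)^2}{2(t-s)}\leq f(y)
\end{equation}
for all $y\in X$ and $0<s<t$. If $v$ is another such curve, then $d(u(t),v(t))$ is nonincreasing.
\end{lemma}

\begin{proof}
Both curves lie in $\dom f$ at positive times. Adding~\eqref{eq:curve} for $u$ with $y=v(s)$ to~\eqref{eq:curve} for $v$ with $y=u(t)$, we obtain
\[
d(u(t),v(t))^2-d(u(s),v(s))^2\leq2(t-s)\bigl(f(v(s))-f(v(t))\bigr).
\]
Summing this over $n$ equal subintervals of $[s,t]$ divides the right hand side by $n$. Let $n\to\infty$, and use continuity for $s=0$.
\end{proof}

\section{Examples of cyclically nonspreading mappings}\label{sec:ex}

This section collects the basic examples, together with three which show the limits of our theorems.

\begin{lemma}\label{lem:basic}
Let $T$ be a self-mapping of an Hadamard space which satisfies~\eqref{eq:prox} for some proper function $f$, convex or not. Then $T$ is cyclically nonspreading, cyclically monotone, firmly metrically nonspreading, and nonexpansive.
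\end{lemma}

\begin{proof}
The function $f$ is finite on the range of $T$. Summing~\eqref{eq:prox} with $x=x_i$ and $y=Tx_{i+1}$ over a cycle gives
\[
\sum_id(Tx_i,Tx_{i+1})^2+\sum_id(x_i,Tx_i)^2\leq\sum_id(x_i,Tx_{i+1})^2.
\]
This proves the first three assertions. The case $n=2$ and~\eqref{eq:CS} give the last.
\end{proof}

\begin{example}\label{ex:basic}
Every member of a gradient flow is cyclically nonspreading. Every proximity mapping is cyclically nonspreading along geodesics.
\end{example}

\begin{proof}
By~\eqref{eq:EVI}, $f$ is finite on $S_t(X)$ for $t>0$, and we may sum~\eqref{eq:EVI} with $x=x_i$ and $y=S_tx_{i+1}$. If $T=\Prox_f$, then $Tx=\Prox_{tf}(T_tx)$ for $t\in(0,1]$ by Lemma~\ref{lem:segment}. Hence~\eqref{eq:prox} yields
\begin{equation}\label{eq:along}
2tf(Tx)+d(Tx,y)^2\leq2tf(y)+d(T_tx,y)^2,
\end{equation}
which we sum in the same way.
\end{proof}

Cycles of bounded length do not detect gradient flows, even in the plane.

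\begin{example}\label{ex:spiral}
Let $N\geq2$, $\theta=\sin(\pi/N)$, and $S_tx=e^{-(1+i\theta)t}x$ for $x\in\mathbb C$. Then every $S_t$ satisfies~\eqref{eq:cn} for $n\leq N$, but $\{S_t\}$ is not a gradient flow.
\end{example}

\begin{proof}
By the discrete Fourier transform, $S_t$ satisfies~\eqref{eq:cn} for all cycles of length $n$ if and only if $\abs{1-\omega}\leq\abs{e^{(1+i\theta)t}-\omega}$ whenever $\omega^n=1$. Let $n\leq N$ and $\omega\neq1$. The convex function $r\mapsto\abs{r-\omega}$ has derivative $\abs{1-\omega}/2\geq\theta$ at $r=1$, so that
\[
\abs{e^{(1+i\theta)t}-\omega}\geq\abs{e^t-\omega}-\theta t\geq\abs{1-\omega}.
\]
On the other hand, for $\omega=e^{i\varphi}$ the derivative of $\abs{e^{(1+i\theta)t}-\omega}^2$ at $t=0$ is $2(1-\cos\varphi-\theta\sin\varphi)$. This is negative for $\varphi=2\pi/n$ with $n$ large. Hence some $S_t$ is not cyclically nonspreading.
\end{proof}

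\begin{example}\label{ex:book}
There is a compact Hadamard space with a self-mapping which is cyclically nonspreading along geodesics but is not a proximity mapping.
\end{example}

\begin{proof}
Glue three planar sectors of radius $1$ and angle $\pi/6$ along one bounding radius. Let $o$ be the common vertex and $[o,w_j]$, $j=1,2,3$, the free radii. At each $w_j$, attach a segment $[w_j,b_j]$ of length $1$. By Reshetnyak's gluing theorem~\cite[Chapter~II.11]{BH}, the result is an Hadamard space $X$. Any two of the sectors form an isometrically embedded planar sector of angle $\pi/3$.

Let $f=d(o,\cdot)$, so that $\Prox_f$ moves $x$ toward $o$ by $\min\{1,d(o,x)\}$. Put $T=o$ on $[w_1,b_1]$ and $T=\Prox_f$ elsewhere. Then $T(X)=[o,w_2]\cup[o,w_3]$. It is enough to verify~\eqref{eq:along} for $y\in T(X)$, and only $x\in[w_1,b_1]$ needs attention. Put $r=d(o,T_tx)\leq2t$ and $s=d(o,y)$. The law of cosines in $\CAT(0)$ spaces gives
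\[
d(T_tx,y)^2\geq r^2+s^2-rs\geq s^2-2ts,
\]
which is~\eqref{eq:along}.

Suppose that $T=\Prox_h$, where we may assume $h(o)=0$. For $j=2,3$, inequality~\eqref{eq:prox} with $x=b_j$ and $y=o$ gives $h(w_j)\leq1$. Hence $h(m)\leq1$ at the midpoint $m$ of $[w_2,w_3]$. Note that $d(o,m)=\sqrt3/2$ and $d(w_1,m)=1/2$. Since $Tb_1=o$, Lemma~\ref{lem:segment} gives $\Prox_{h/2}w_1=o$. Then~\eqref{eq:prox} with $y=m$ yields $h(m)\geq3/2$, a contradiction.
\end{proof}

In the presence of curvature, \eqref{eq:prox} does not imply convexity.

\begin{example}\label{ex:manifold}
On every nonflat Hadamard manifold $X$, there are a smooth nonconvex function $f$ and a self-mapping $T$ which satisfy~\eqref{eq:prox}.
\end{example}

\begin{proof}
Let $g$ be the Riemannian metric and $q_x=\frac12d(x,\cdot)^2$. The function $q_x(y)$ is smooth in $(x,y)$, and $\Hess q_x\geq g$, with equality at $x$. Take $o\in X$ and orthonormal vectors $e,e'$ at $o$ spanning a plane of curvature $K<0$. Fix a small $r>0$ and put $x_0=\exp_o(re')$ and $p=\exp_o(-re')$. Since
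\[
\Hess_oq_{x_0}(e,e)=1-Kr^2/3+O(r^3)>1,
\]
the form $P=\Hess_oq_{x_0}-g$ is positive semidefinite and nonzero. Diagonalizing $P$, we find a symmetric form $B$ with a negative eigenvalue such that $B+P$ is positive definite. Put $H=\Hess_oq_p$ and $Q=B-H$. Then
\begin{equation}\label{eq:definite}
H+\theta Q+P=(1-\theta)(H+P)+\theta(B+P)
\end{equation}
is positive definite, uniformly in $\theta\in[0,1]$.

Let $\chi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. In normal coordinates $u$ at $o$, put
\[
\theta_k(u)=\chi(-k^{-1}\log\abs{u}),\qquad\psi_k(u)=\tfrac12\theta_k(u)Q(u,u),\qquad f=q_p+\psi_k,
\]
where $\theta_k(0)=1$. The smooth function $\psi_k$ is supported in $\{\abs{u}\leq e^{-k}\}$. The first and second derivatives of $\theta_k$ are $O(k^{-1}\abs{u}^{-1})$ and $O(k^{-1}\abs{u}^{-2})$. Hence $\psi_k$, $\nabla\psi_k$, and $\Hess\psi_k-\theta_kQ$ tend to $0$ uniformly as $k\to\infty$. Since $\Hess_of=B$, the function $f$ is not convex.

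By~\eqref{eq:definite} and continuity, there are a neighborhood $V$ of $x_0$ and a closed ball $W$ about $o$, of radius $2\delta$ say, such that for all large $k$,
\begin{equation}\label{eq:local}
f+q_x-q_z\ \text{ is convex on $W$ whenever $x\in V$ and $z\in W$}.
\end{equation}
Since $\exp_o\nabla q_p(o)=x_0$, we may decrease $\delta$ so that $\exp_z\nabla f(z)\in V$ for all $z\in W$ and all large $k$.

For $x\in X$, let $z=Tx$ be a minimizer of the coercive function $f+q_x$. Then $x=\exp_z\nabla f(z)$, and $z$ is a critical point of $E=f+q_x-q_z$. Inequality~\eqref{eq:prox} says that $E(y)\geq E(z)$ for all $y$. From $\Hess(q_p+q_x)\geq2g$ and $\nabla(q_p+q_x)(z)=-\nabla\psi_k(z)$, we obtain
\[
E(y)-E(z)\geq\tfrac12d(y,z)^2-\abs{\nabla\psi_k(z)}d(y,z)+\psi_k(y)-\psi_k(z).
\]
Fix $k$, independently of $x$, so large that the preceding requirements hold, $e^{-k}<\delta$, and the right hand side is nonnegative whenever $d(y,z)\geq\delta$. It is also nonnegative if neither $y$ nor $z$ lies in the support of $\psi_k$. In the remaining case we have $y,z\in W$ and hence $x\in V$, so that~\eqref{eq:local} gives $E(y)\geq E(z)$.
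\end{proof}

\section{Characterizations of gradient flows}\label{sec:flow}

In this section, we reconstruct a gradient flow from~\eqref{eq:cn}. We begin with a discrete form of~\eqref{eq:EVI}.

\begin{lemma}\label{lem:discrete}
Let $U$ be a cyclically nonspreading self-mapping of a metric space $X$ and let $\tau>0$. Then there is $g\colon X\to(-\infty,\infty]$ with $\dom g=U(X)$ such that
\begin{equation}\label{eq:discrete}
g(U^mx)+\frac{d(U^mx,y)^2-d(x,y)^2}{2m\tau}\leq g(y)
\end{equation}
for all $x,y\in X$ and all integers $m\geq1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:potential} with $k(x,y)=(d(x,y)^2-d(Ux,y)^2)/(2\tau)$ gives $g$ satisfying~\eqref{eq:discrete} for $m=1$. The choice $y=x$ shows that $g(Ux)\leq g(x)$. Now average the inequalities for $x,Ux,\dots,U^{m-1}x$ and use $g(U^mx)\leq g(U^jx)$ for $1\leq j\leq m$.
\end{proof}

\begin{theorem}\label{thm:flow}
A continuous semigroup $\{S_t\}$ on a metric space $X$ is the gradient flow of some proper lower semicontinuous function if and only if every $S_t$ is cyclically nonspreading.
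\end{theorem}

\begin{proof}
Necessity is contained in Example~\ref{ex:basic}. For sufficiency, fix $a\in X$ and put $o=S_1a$ and $D=\bigcup_{t>0}S_t(X)$. The sets $S_t(X)$ increase as $t$ decreases. Let $g_n$ be given by Lemma~\ref{lem:discrete} for $\tau=1/n!$ and $U=S_\tau$, normalized by $g_n(o)=0$. Then $g_n$ satisfies~\eqref{eq:EVI} whenever $n!\,t$ is a positive integer.

Every $y\in D$ has the form $S_rx$ with $r$ positive and rational. Applying~\eqref{eq:EVI} at the times $1$ and $r$, we obtain
\[
-\tfrac12d(a,y)^2\leq g_n(y)\leq\tfrac1{2r}d(x,o)^2
\]
for all large $n$. Hence the pointwise limit $g$ of $\{g_n\}$ along a free ultrafilter is finite on $D$. It satisfies~\eqref{eq:EVI} for all $x\in X$, $y\in D$, and rational $t>0$. For $y\in X$, define
\[
f(y)=\sup\left\{g(S_tx)+\frac{d(S_tx,y)^2-d(x,y)^2}{2t}:x\in X,\ t\in\mathbb Q,\ t>0\right\}.
\]
As a supremum of continuous real functions, $f$ is lower semicontinuous and omits the value $-\infty$. Moreover, $f\leq g$ on $D$. Thus $f$ is proper, and its definition shows that it satisfies~\eqref{eq:EVI} for all $x,y\in X$ and rational $t>0$. The continuity of the orbits and the lower semicontinuity of $f$ extend this to all $t>0$.
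\end{proof}

Since~\eqref{eq:cn} passes to pointwise limits, a continuous semigroup which is a pointwise limit of gradient flows is itself a gradient flow. No convergence of the corresponding functions has to be assumed. In Hadamard spaces, the theorem takes the following form.

\begin{corollary}\label{cor:flow}
A continuous semigroup on an Hadamard space consists of cyclically nonspreading mappings if and only if it is given by~\eqref{eq:exp} for a proper lower semicontinuous convex function with dense domain.
\end{corollary}

\begin{proof}
The if part follows from Example~\ref{ex:basic}. Conversely, let $f$ be given by Theorem~\ref{thm:flow}. Its domain is dense because it contains $S_tx$ for all $t>0$. Convexity follows by the argument of Daneri and Savar\'e~\cite{DS}. Namely, if $x=(1-\alpha)y\oplus\alpha z$ with $0<\alpha<1$, then $x$ minimizes $(1-\alpha)d(\cdot,y)^2+\alpha d(\cdot,z)^2$. Hence~\eqref{eq:EVI} gives $f(S_tx)\leq(1-\alpha)f(y)+\alpha f(z)$, and we let $t\downarrow0$. Finally, Lemma~\ref{lem:unique} identifies the semigroup with~\eqref{eq:exp}.
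\end{proof}

We next treat a single mapping, of which no continuity is assumed. The result is analogous to Kingman's embedding theorem for stochastic matrices~\cite{Kingman}.

\begin{theorem}\label{thm:roots}
Let $X$ be a metric space whose closed balls are compact and let $T$ be a self-mapping of $X$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] For infinitely many $n$, there is a cyclically nonspreading mapping $U_n$ with $U_n^n=T$;
\item[(ii)] $T=S_1R$, where $\{S_t\}$ is a gradient flow on a closed subset $C$ of $X$ and $R\colon X\to C$ satisfies $d(Rx,y)\leq d(x,y)$ for all $x\in X$ and $y\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under~(ii), $R$ is the identity on $C$, so that $U_n=S_{1/n}R$ satisfies $U_n^n=T$. This mapping is cyclically nonspreading by Example~\ref{ex:basic} and the inequality for $R$.

Assume~(i), and let $\omega$ be a free ultrafilter on the set of admissible $n$. Fix $a\in X$ and put $o=Ta$. Let $g_n$ be given by Lemma~\ref{lem:discrete} for $U_n$ and $\tau=1/n$, normalized by $g_n(o)=0$. Using~\eqref{eq:discrete} first with $x=a$ and $m=n$, and then with $y=o$, we obtain
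\begin{equation}\label{eq:bounds}
g_n\geq-c\bigl(1+d(\cdot,o)\bigr),\qquad\frac{2m}{n}g_n(U_n^mx)+d(U_n^mx,o)^2\leq d(x,o)^2,
\end{equation}
where $c$ depends only on $d(a,o)$. Thus, for fixed $x$, the points $U_n^mx$ remain bounded when $m/n$ does. We may therefore define
\[
u_x(t)=\lim_\omega U_n^{\lceil nt\rceil}x\quad(t\geq0),\qquad
f(y)=\sup_{\varepsilon>0}\lim_\omega\inf_{d(y',y)<\varepsilon}g_n(y').
\]
Then $u_x(0)=x$, $u_x(1)=Tx$, and $u_x$ is bounded on bounded intervals. The function $f$ is lower semicontinuous, $f\geq-c(1+d(\cdot,o))$, and $f(o)\leq0$. Moreover, $f(y)\leq\lim_\omega g_n(y_n)$ whenever $\lim_\omega y_n=y$.

Let $0\leq s<t$. Apply~\eqref{eq:discrete} to the points $U_n^{\lceil ns\rceil}x$ and $y'$ with $m=\lceil nt\rceil-\lceil ns\rceil$. Take the infimum over $d(y',y)<\varepsilon$, pass to the limit along $\omega$, and let $\varepsilon\downarrow0$. This shows that $u_x$ satisfies~\eqref{eq:curve} for all $0\leq s<t$. With $s=0$ and $y=o$, it follows that $f\circ u_x$ is locally bounded on $(0,\infty)$. With $y=u_x(s)$, it then follows that $u_x$ is continuous on $(0,\infty)$.

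Let $C$ be the closure of $\dom f$, and let $b$ be a lower bound of $f\circ u_x$ on $(0,1]$. For $y\in\dom f$, the function
\[
t\mapsto d(u_x(t),y)^2-2t\bigl(f(y)-b\bigr)
\]
is nonincreasing on $[0,1]$ by~\eqref{eq:curve}. Hence $\lim_{t\downarrow0}d(u_x(t),y)$ exists and is at most $d(x,y)$. By density, the same holds for all $y\in C$. Taking for $y$ a cluster point of $u_x(t)$ as $t\downarrow0$, we see that $Rx=\lim_{t\downarrow0}u_x(t)$ exists in $C$. The mapping $R$ satisfies the inequality in~(ii), and so fixes every point of $C$.

Put $S_tx=u_x(t)$ for $x\in C$. These orbits are continuous on $[0,\infty)$. Lemma~\ref{lem:unique} shows that $\{S_t\}$ is a semigroup and that $u_x(t)=S_tRx$ for all $x\in X$ and $t>0$. By~\eqref{eq:curve} with $s=0$, this semigroup is the gradient flow of $f|_C$, and $T=S_1R$.
\end{proof}

\section{Characterizations of proximity mappings}\label{sec:prox}

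In this section, we extend Theorem~\ref{thm:Moreau-H}. Cyclic monotonicity provides a function, and the difficulty is to make it convex. Example~\ref{ex:manifold} shows that~\eqref{eq:prox} at a single step size is not enough, so we first produce all smaller step sizes from one mapping.

In linear spaces this is done by the contraction principle. That argument is unavailable here, since the extension of a geodesic may be neither unique nor continuous in the data. Instead we use many small steps with errors of second order, in the spirit of Kobayashi's tangency condition for accretive operators~\cite{Kobayashi}.

\begin{theorem}\label{thm:onto}
Let $T$ be a firmly nonexpansive self-mapping of a geodesically complete Hadamard space $X$ and let $\lambda\in(0,1]$. Then $T_\lambda$ is surjective. Consequently, $J_\lambda(T_\lambda x)=Tx$ defines a nonexpansive self-mapping $J_\lambda$ of $X$.
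\end{theorem}

\begin{proof}
We may assume $\lambda<1$. We first show that $T_\lambda(X)$ is dense. Since $T$ is nonexpansive, $\rho(w)=d(w,Tw)$ is $2$-Lipschitz. Take $N$ so large that $\theta=\lambda^{1/N}\geq1/2$, and put
\[
\varepsilon=1-\theta,\qquad a_0=0,\qquad a_{k+1}=(1+13\varepsilon)a_k+6\varepsilon^2.
\]
We claim that for every $k\geq0$ and $w\in X$, there is $u\in X$ such that
\begin{equation}\label{eq:claim}
d(w,T_{\theta^k}u)\leq a_k\rho(w).
\end{equation}

For $k=0$, take $u=w$. Assume the claim for $k$, put $\mu=\theta^k$, and let $w\in X$. Since $d(w,T_\mu w)\leq\rho(w)$, we can choose $u$ with
\[
\delta:=d(w,T_\mu u)\leq\min\{a_k,1\}\rho(w).
\]
Firm nonexpansiveness gives
\[
d(w,Tu)\leq\rho(w)+d(T_\mu w,T_\mu u)\leq3\rho(w).
\]
By geodesic completeness, there is $x$ with $w=\varepsilon Tu\oplus\theta x$. Then
\[
d(w,x)=\frac{\varepsilon}{\theta}d(w,Tu)\leq6\varepsilon\rho(w),\qquad\rho(x)\leq(1+12\varepsilon)\rho(w).
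\]
The induction hypothesis at $x$ gives $v$ with
\[
\delta':=d(x,T_\mu v)\leq(1+12\varepsilon)a_k\rho(w).
\]
Now $T_{\theta\mu}v=\varepsilon Tv\oplus\theta T_\mu v$ and $d(Tu,Tv)\leq d(T_\mu u,T_\mu v)\leq\delta+d(w,x)+\delta'$. Hence~\eqref{eq:Busemann} yields
\[
d(w,T_{\theta\mu}v)\leq\varepsilon d(Tu,Tv)+\theta\delta'\leq\delta'+\varepsilon\delta+\varepsilon d(w,x)\leq a_{k+1}\rho(w),
\]
which proves the claim. Since $N\varepsilon\leq-\log\lambda$, we have
\[
a_N=\frac{6\varepsilon}{13}\bigl((1+13\varepsilon)^N-1\bigr)\leq\varepsilon\lambda^{-13}.
\]
This tends to $0$ as $N\to\infty$, so that~\eqref{eq:claim} with $k=N$ proves the density.

Given $w\in X$, take $\{x_n\}$ with $T_\lambda x_n\to w$. By firm nonexpansiveness, $\{Tx_n\}$ is a Cauchy sequence. Let $z$ be its limit, and choose $x$ with $w=(1-\lambda)z\oplus\lambda x$. Letting $n\to\infty$ in $d(Tx_n,Tx)\leq d(T_\lambda x_n,T_\lambda x)$ and using~\eqref{eq:Busemann}, we obtain
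\[
d(z,Tx)\leq d(w,T_\lambda x)\leq(1-\lambda)d(z,Tx).
\]
Thus $z=Tx$ and $w=T_\lambda x$. The assertion on $J_\lambda$ now follows from firm nonexpansiveness.
\end{proof}

We next obtain convexity from nonexpansiveness at all small step sizes. For a proper function $f$ and $\lambda>0$, write
\[
f_\lambda(x)=\inf_{y\in X}\Bigl\{f(y)+\frac1{2\lambda}d(y,x)^2\Bigr\}.
\]

\begin{lemma}\label{lem:convex}
Let $f$ be a proper function on an Hadamard space $X$. Suppose that for each $\lambda\in(0,1]$ there is a nonexpansive mapping $J_\lambda$ such that $J_\lambda x$ attains the infimum defining $f_\lambda(x)$ for all $x\in X$. Then the following hold.
\begin{enumerate}
\item[(i)] $F=\sup_{0<\lambda\leq1}f_\lambda$ is proper, lower semicontinuous, and convex, and $J_1=\Prox_F$;
\item[(ii)] if $f$ is lower semicontinuous, then $f=F$;
\item[(iii)] two lower semicontinuous functions which satisfy the hypothesis with the same family $\{J_\lambda\}$ differ by a real constant.
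\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda$ and a unit speed geodesic $\gamma$ defined on a compact interval. Put
\[
G(r)=\lambda f_\lambda(\gamma(r)),\qquad q_s(r)=\tfrac12d\bigl(\gamma(r),J_\lambda\gamma(s)\bigr)^2.
\]
The minimizing property gives
\begin{equation}\label{eq:sandwich}
q_t(t)-q_t(s)\leq G(t)-G(s)\leq q_s(t)-q_s(s).
\end{equation}
Since $J_\lambda$ is bounded on bounded sets, $f_\lambda$ is Lipschitz on bounded sets. By~\eqref{eq:CS} and the nonexpansiveness of $J_\lambda$,
\begin{equation}\label{eq:Lip}
q_t-q_s\ \text{ is $\abs{t-s}$-Lipschitz}.
\end{equation}
For $0<\eta<t-s$, we apply~\eqref{eq:sandwich}, \eqref{eq:CN}, \eqref{eq:Lip}, and~\eqref{eq:sandwich} in turn to obtain
\begin{align*}
G(s+\eta)-G(s)&\leq q_s(s+\eta)-q_s(s)\\
&\leq q_s(t)-q_s(t-\eta)-\eta(t-\eta-s)\\
&\leq q_t(t)-q_t(t-\eta)+\eta^2\\
&\leq G(t)-G(t-\eta)+\eta^2.
\end{align*}
Hence $G'(s)\leq G'(t)$ whenever $s<t$ and both derivatives exist. Being Lipschitz, $G$ is convex. Thus each $f_\lambda$ is continuous and convex. Since $f_1\leq F\leq f$, the function $F$ is proper, lower semicontinuous, and convex.

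For $\lambda<1$, inequality~\eqref{eq:triangle} gives $f_1(x)\leq f_\lambda(y)+d(y,x)^2/(2(1-\lambda))$. Letting $\lambda\downarrow0$, we obtain
\[
F(J_1x)+\tfrac12d(J_1x,x)^2\leq f_1(x)\leq F(y)+\tfrac12d(y,x)^2
\]
for all $x,y\in X$. This completes the proof of~(i).

To prove~(ii), let $F(y)<\infty$. Since
\[
F(y)\geq f_\lambda(y)\geq f_1(y)+\tfrac12(\lambda^{-1}-1)d(J_\lambda y,y)^2,
\]
we have $J_\lambda y\to y$ as $\lambda\downarrow0$. Hence $f(y)\leq\liminf_{\lambda\downarrow0}f(J_\lambda y)\leq F(y)$.

Finally, let $f$ and $h$ be as in~(iii). The two bounds in~\eqref{eq:sandwich} are the same for both functions, and they differ by at most $(t-s)^2$ by~\eqref{eq:Lip}. Therefore $f_\lambda-h_\lambda$ is a constant $c_\lambda$. Fix $x\in X$ and put $z=J_1x$. Evaluating at $(1-\lambda)z\oplus\lambda x$ and using Lemma~\ref{lem:segment}, we find $c_\lambda=f(z)-h(z)$ for all $\lambda$. Now~(iii) follows from~(ii).
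\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:Moreau}
Let $X$ be a geodesically complete Hadamard space and let $T$ be a self-mapping of $X$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $T=\Prox_f$ for a proper lower semicontinuous convex function $f$;
\item[(ii)] $T$ is cyclically nonspreading along geodesics;
\item[(iii)] $T$ is firmly nonexpansive and cyclically monotone.
\end{enumerate}
In this case, $T$ determines $f$ up to an additive constant.
\end{theorem}

\begin{proof}
Example~\ref{ex:basic} shows that~(i) implies~(ii). Assume~(ii) and fix a cycle. By~\eqref{eq:CN}, the function
\[
\Phi(t)=\sum_i\bigl(d(T_tx_i,Tx_{i+1})^2-t^2d(x_i,Tx_i)^2\bigr)
\]
is convex on $[0,1]$. Since $\Phi(t)-\Phi(0)\geq-t^2\sum_id(x_i,Tx_i)^2$, its right derivative at $0$ is nonnegative. Hence
\[
\Phi(t)\geq\Phi(0)=\sum_id(Tx_i,Tx_{i+1})^2.
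\]
The case $t=1$ shows that $T$ is cyclically monotone. For the cycle $x,y$, the inequality reads
\[
d(Tx,Ty)^2\leq\ip{\vv{(T_tx)(T_ty)}}{\vv{(Tx)(Ty)}},
\]
so that $T$ is firmly nonexpansive by~\eqref{eq:CS}. Thus~(iii) holds.

Assume~(iii). Lemma~\ref{lem:potential} with $k(x,y)=\frac12(d(x,y)^2-d(x,Tx)^2)$ gives a proper function $f$ such that $Tx$ minimizes $f+\frac12d(\cdot,x)^2$ for all $x$. Let $J_\lambda$ be the nonexpansive mappings given by Theorem~\ref{thm:onto}. Every $w\in X$ has the form $T_\lambda x$, and $J_\lambda w=Tx$ minimizes $\lambda f+\frac12d(\cdot,w)^2$ by Lemma~\ref{lem:segment}. Hence $T=J_1$ is a proximity mapping by Lemma~\ref{lem:convex}~(i).

The same argument shows that every $f$ as in~(i) satisfies the hypothesis of Lemma~\ref{lem:convex} with this family $\{J_\lambda\}$, which depends only on $T$. Uniqueness follows from part~(iii) of that lemma.
\end{proof}

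\begin{corollary}\label{cor:limit}
Let $\{f_n\}$ be a sequence of proper lower semicontinuous convex functions on a geodesically complete Hadamard space. If $\{\Prox_{f_n}\}$ converges pointwise, then there is a proper lower semicontinuous convex function $f$ such that $\Prox_{\lambda f_n}\to\Prox_{\lambda f}$ pointwise for every $\lambda\in(0,1]$.
\end{corollary}

\begin{proof}
The limit $T$ inherits condition~(iii) of Theorem~\ref{thm:Moreau}, so that $T=\Prox_f$ for some $f$. By Theorem~\ref{thm:onto}, any $w$ has the form $T_\lambda x$. Put $w_n=(1-\lambda)\Prox_{f_n}x\oplus\lambda x$. Then $w_n\to w$ and
\[
\Prox_{\lambda f_n}w_n=\Prox_{f_n}x\to Tx=\Prox_{\lambda f}w
\]
by Lemma~\ref{lem:segment}. The nonexpansiveness of $\Prox_{\lambda f_n}$ gives the conclusion.
\end{proof}

Firm nonexpansiveness in Theorem~\ref{thm:Moreau} cannot be weakened to property $(P_2)$.

\begin{corollary}\label{cor:manifold}
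For an Hadamard manifold $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is isometric to a Euclidean space;
\item[(ii)] every firmly metrically nonspreading self-mapping is firmly nonexpansive;
\item[(iii)] every cyclically monotone and firmly metrically nonspreading self-mapping is a proximity mapping;
\item[(iv)] every cyclically monotone and nonexpansive self-mapping is a proximity mapping.
\end{enumerate}
\end{corollary}

\begin{proof}
In a Euclidean space, both notions in~(ii) mean that $\abs{Tx-Ty}^2\leq\ip{Tx-Ty}{x-y}$, and Theorem~\ref{thm:Moreau-H} gives~(iii) and~(iv). If $X$ is not flat, take $f$ and $T$ from Example~\ref{ex:manifold}. By Lemma~\ref{lem:basic}, $T$ satisfies the hypotheses of~(ii), (iii), and~(iv). If $T$ were firmly nonexpansive, then Theorem~\ref{thm:onto}, Lemma~\ref{lem:segment}, and Lemma~\ref{lem:convex}~(ii) would make $f$ convex. Hence $T$ is not firmly nonexpansive, and in particular it is not a proximity mapping.
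\end{proof}

\section{Applications to maximal monotone operators}\label{sec:app}

In this section, $X$ is an arbitrary Hadamard space. We determine what remains of Theorem~\ref{thm:Minty-H} in the setting of~\cite{AA, KR, Kohsaka}.

The dual space $X^*$ of Ahmadi Kakavandi and Amini~\cite{AA} consists of the classes $[\alpha\vv{xy}]$, where $\alpha\in\R$ and $x,y\in X$. They act by
\[
\ip{[\alpha\vv{xy}]}{\vv{pq}}=\alpha\ip{\vv{xy}}{\vv{pq}},
\]
and two classes are equal when they act in the same way. Scalars multiply the coefficient $\alpha$. An operator $A\colon X\to2^{X^*}$ is cyclically monotone if
\[
\sum_{i=1}^n\ip{u_i^*}{\vv{u_iu_{i+1}}}\leq0
\]
for every cycle $u_1,\dots,u_n$ and all $u_i^*\in Au_i$, and monotone if this holds for $n=2$. Maximality refers to the inclusion of graphs within the respective class. Following~\cite{Kohsaka}, we say that $A$ satisfies the range condition if every $x\in X$ admits $z\in X$ with $[\vv{zx}]\in Az$.

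For a proper function $f$, convex or not, put
\[
\partial f(z)=\bigl\{u^*\in X^*:f(z)+\ip{u^*}{\vv{zy}}\leq f(y)\text{ for all }y\in X\bigr\}.
\]
This operator is cyclically monotone.

\begin{lemma}\label{lem:range}
A proper lower semicontinuous function $f$ on $X$ is convex if and only if $\lambda\partial f$ satisfies the range condition for every $\lambda\in(0,1]$. In this case, $[\vv{zx}]\in\lambda\partial f(z)$ if and only if $z=\Prox_{\lambda f}x$.
\end{lemma}

\begin{proof}
The relation $[\vv{zx}]\in\lambda\partial f(z)$ is exactly~\eqref{eq:prox} for $\lambda f$, with $z$ in place of $Tx$. This proves necessity and the last assertion. Conversely, a choice of $z=J_\lambda x$ for each $x$ is nonexpansive by Lemma~\ref{lem:basic}, so that Lemma~\ref{lem:convex}~(ii) applies.
\end{proof}

\begin{theorem}\label{thm:Rock}
An operator $A\colon X\to2^{X^*}$ is the subdifferential of a proper lower semicontinuous convex function if and only if it is maximal cyclically monotone and $\lambda A$ satisfies the range condition for every $\lambda\in(0,1]$.
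\end{theorem}

\begin{proof}
Let $B$ be cyclically monotone and fix $u_0^*\in Bu_0$. As in~\cite{Rock}, put
\begin{equation}\label{eq:antider}
h(y)=\sup\Bigl\{\sum_{i=0}^{n}\ip{u_i^*}{\vv{u_iu_{i+1}}}:n\geq0,\ u_i^*\in Bu_i\ (1\leq i\leq n),\ u_{n+1}=y\Bigr\}.
\end{equation}
Then $h$ is lower semicontinuous and $h(u_0)=0$. Lengthening chains shows that $B\subset\partial h$. If $\lambda B$ satisfies the range condition for all $\lambda\in(0,1]$, then $h$ is convex by Lemma~\ref{lem:range}. Taking $B=A$ and using maximality, we obtain the if part.

Conversely, let $A=\partial f$ with $f$ proper, lower semicontinuous, and convex. The range conditions hold by Lemma~\ref{lem:range}. If $B\supset A$ is cyclically monotone, then $\partial f\subset B\subset\partial h$, where $h$ is convex by the first paragraph. Lemma~\ref{lem:range} gives $\Prox_{\lambda f}=\Prox_{\lambda h}$ for all $\lambda\in(0,1]$. By Lemma~\ref{lem:convex}~(iii), $f$ and $h$ differ by a constant, and hence $B=A$.
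\end{proof}

Finally, we show that maximality guarantees the range conditions only in the linear case.

\begin{theorem}\label{thm:Minty}
For an Hadamard space $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every maximal monotone operator $A\colon X\to2^{X^*}$ satisfies the range condition;
\item[(ii)] every maximal cyclically monotone operator $A\colon X\to2^{X^*}$ is the subdifferential of a proper lower semicontinuous convex function;
\item[(iii)] $X$ is isometric to a closed convex subset of a real Hilbert space.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a,b\in X$, the continuous function $\ell_{ab}(y)=\langle\vv{ab},\vv{ay}\rangle$ satisfies
\[
\ell_{ab}(y)-\ell_{ab}(z)=\ip{\vv{ab}}{\vv{zy}}.
\]
Hence the constant operator with value $\{[\lambda\vv{ab}]\}$ is cyclically monotone for every $\lambda>0$.

Assume~(i), and extend this operator to a maximal monotone operator $A$ by Zorn's lemma. Monotonicity against the constant operator says that $A\subset\lambda\partial\ell_{ab}$. Thus $\lambda\partial\ell_{ab}$ satisfies the range condition for every $\lambda>0$, and $\ell_{ab}$ is convex by Lemma~\ref{lem:range}. If~(ii) holds instead, then the constant operator with $\lambda=1$ is contained in $\partial f$ for some proper convex $f$. It follows that $f-\ell_{ab}$ is constant, so that $\ell_{ab}$ is again convex.

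Since $\ell_{ab}+\ell_{ba}$ is constant, in either case every $\ell_{ab}$ is affine along geodesics. Fix $a$. The symmetric kernel $k(x,y)=\ip{\vv{ax}}{\vv{ay}}$ is then affine in each variable. Let $x_1,\dots,x_n\in X$ and let $c_1,\dots,c_n$ be real numbers with sum zero. Write $c_i=s(\mu_i-\nu_i)$ with probability vectors $\mu$ and $\nu$. Iterated convex combinations give $p,q\in X$ such that $\ell(p)=\sum_i\mu_i\ell(x_i)$ and $\ell(q)=\sum_i\nu_i\ell(x_i)$ for every affine $\ell$. Therefore
\begin{align*}
-\frac12\sum_{i,j}c_ic_jd(x_i,x_j)^2&=\sum_{i,j}c_ic_jk(x_i,x_j)\\
&=s^2\bigl(k(p,p)-2k(p,q)+k(q,q)\bigr)=s^2d(p,q)^2\geq0.
\end{align*}
By Schoenberg's theorem~\cite{Schoenberg}, this inequality means that $X$ embeds isometrically into a Hilbert space. The image is complete and geodesic, and hence closed and convex. This proves~(iii).

Conversely, let $X$ be a closed convex subset of a Hilbert space $H$. We may assume that $0\in X$ and that $X$ spans a dense subspace. Then $[\alpha\vv{xy}]\mapsto\alpha(y-x)$ identifies $X^*$ with a subset of $H$, and monotonicity has its usual meaning. Let $A\colon X\to2^{X^*}$ be maximal monotone and let $x\in X$. The Debrunner--Flor theorem~\cite[Section~21.2]{BC} provides a point $z$ in the closed convex hull of the domain of $A$ such that $\ip{x-z-v}{z-y}\geq0$ whenever $v\in Ay$. Since $z\in X$, maximality gives $[\vv{zx}]\in Az$, which proves~(i). If $A$ is maximal cyclically monotone, then the function $h$ in~\eqref{eq:antider} with $B=A$ is a supremum of affine functions. Thus $h$ is convex and $A=\partial h$, which proves~(ii).
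\end{proof}

\end{document}
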